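# Pricing a Low-regret Seller Without Seeing Her Inventory

Claude

*Autonomous unpublished manuscript*

## Abstract

An ad exchange sees the impressions that a publisher sends to it, and none of those that go to its competitors. We ask whether it can still learn what to pay for each impression when the publisher has regret $\tilde O(T^\gamma)$, with $\frac12\le\gamma<1$. We assume that her inventory is i.i.d. and that the mean competing price is an unknown function in a known finite class $\mathcal F$.

Suppose her regret guarantee covers the routing rules that she uses and the rule that sells the exchange nothing. We give an algorithm that earns the whole surplus of the best covered rule, up to regret $\tilde O(T^{(1+\gamma)/2}+T^{3/4}\log^{1/4}|\mathcal F|)$, without knowing her rules or her inventory. Suppose instead that she sells one impression per round, that buying everything at the competing price is profitable, and that she only promises to do as well as the best single buyer. Then she can cherry-pick unseen, and the optimal regret for fixed $|\mathcal F|$ rises to $\tilde\Theta(T^{2/(3-\gamma)})$. We prove matching lower bounds for both exponents.

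## 1. Introduction

A web publisher who works with several ad exchanges has to route each impression before learning what it will fetch, and she may well leave this decision to a bandit algorithm. Heidari et al. (2016) studied how an exchange should price against such a publisher. In their model all impressions are identical, and the competition pays an unknown mean price $\mu$. They bound the exchange's regret by $\tilde O(T^{(1+\gamma)/2})$ whenever the publisher's is $O(T^\gamma)$, and they ask whether this is tight.

Real impressions differ, so the exchange has to learn a price *function*. One feature of this market, which is harmless when impressions are identical, then becomes the main obstacle: an exchange is called only when it is chosen. It can estimate how many impressions it lost, but it does not learn which ones. It cannot tell whether a type of impression is rare or underpriced.

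The publisher's learning makes matters worse. Her guarantee concerns only her total revenue. Whatever she gains by withholding underpriced impressions, she can spend on withholding well-priced ones without incurring regret. So the exchange sees only a selected sample, and it cannot rely on any single decision of the party who selects it.

We show that pricing is possible nonetheless, and we determine its cost. The answer depends on which routing rules the publisher's guarantee covers. The table gives the optimal regret up to logarithmic factors, for i.i.d. inventory and a fixed number of candidate price functions, one of which is correct.

| Rules covered by the guarantee | Lost inventory | Optimal regret | At $\gamma=\frac12$ |
|---|---|---|---|
| All rules she uses, and "sell nothing" | hidden | $T^{(1+\gamma)/2}$ | $T^{3/4}$ |
| "Sell everything" and "sell nothing" | visible | $T^{(1+\gamma)/2}$ | $T^{3/4}$ |
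| "Sell everything" and "sell nothing" | hidden | $T^{2/(3-\gamma)}$ | $T^{4/5}$ |

The last two rows assume one impression per round and a nonnegative average surplus.

The first row is our main result (Sections 3 and 4). The exchange needs no knowledge of what the publisher has for sale, which rules she considers, or which rule she applies. It still attains the rate known for identical impressions. The theorem also applies to any learning agent who can opt out and whose cost is a function of what she delivers, under the same assumptions (Section 5).

The third row shows that the coverage assumption matters. With only the guarantee assumed by Heidari et al., hidden losses change the exponent (Sections 6 and 7). Our lower bounds also answer their question: their rate is tight for every $\gamma>\frac12$.

### 1.1. Related Work

Apart from Heidari et al. (2016), the closest work is that of Zhang, Lin, Chen and Sandholm (2025). They use payments to learn the utilities of arbitrary no-regret agents, and they steer agents with $\sqrt T$ regret at a cost of order $T^{3/4}$. Their principal knows the finite action sets and observes the play, and their bounds are polynomial in the size of the game. They identify accumulated negative regret as the obstacle and control it by running a no-regret algorithm on the payments. We use this idea. Scheid et al. (2024) and Liu and Ratliff (2024) also pay learning agents whose options are known and whose choices are observed. In our setting neither is available, and the number of options enters only through the seller's own regret.

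Contextual pricing learns a value function from accept and reject decisions (Cohen et al., 2020), including against discounting or occasionally irrational counterparties (Amin et al., 2014; Krishnamurthy et al., 2021). These algorithms see the context of every rejected offer. Static models treat unknown action sets (Carroll, 2015) and adverse selection in display advertising (Arnosti et al., 2016). We know of no earlier regret bound for pricing against a general no-regret counterparty whose rejected contexts are hidden.

For play against no-regret learners more broadly, see Braverman et al. (2018) and Deng et al. (2019). Without payments, unknown utilities can make steering very slow or impossible (Brown et al., 2023; Zhang, Ma and Mazumdar, 2025). The last paper and Lin and Chen (2024) show that a learner with regret $R$ can cost her opponent order $\sqrt{RT}$ in a known game. Our first lower bound adapts this phenomenon to a bandit seller. The second needs a different construction.

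Our algorithm borrows three further ingredients. Adjusting prices or rewards to reproduce a target behavior appears in Roth et al. (2016) and in apprenticeship learning (Abbeel and Ng, 2004; Syed and Schapire, 2007). Giving an agent a share of the principal's value to make incentives strict is standard in contract design (Dütting et al., 2021). Our stage lengths follow the schedule of Cesa-Bianchi et al. (2013).

## 2. Model

We take the side of one exchange, and we merge its competitors into an outside option. A *lot* is anything the seller can deliver to us in a round, such as an impression with its features or a bundle of impressions. The empty lot is $\emptyset$. A lot $y$ is worth $v(y)\in[0,1]$ to us, and delivering it costs the seller $\mu(y)\in[0,1]$ in expected outside revenue. We know $v$ and a finite class $\mathcal F$ of $[0,1]$-valued functions that contains $\mu$. All functions of lots vanish at $\emptyset$. The *surplus* is $\sigma=v-\mu$.

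There are $T$ rounds, and $T$ is known. Round $t$ proceeds as follows.

1. We fix a price rule $p_t$, which maps lots to $[0,2]$.
2. The seller picks a *routing rule* $\pi_t$, which maps inventories to lots.
3. Her inventory $Y_t$ is drawn from an unknown distribution $\mathcal D$, independently of everything so far.
4. We receive $y_t=\pi_t(Y_t)$ and pay $p_t(y_t)$.

We observe $y_t$ and nothing else. In a *single-impression market*, the inventory is one impression $x_t$, and $y_t$ is either $x_t$ or $\emptyset$.

For a routing rule $\pi$, write $\pi[f]=\mathbb E_{Y\sim\mathcal D}f(\pi(Y))$. The seller's *gain* in round $t$, relative to selling everything outside, is $(p_t-\mu)(y_t)$. Her regret against a class $\Pi$ of routing rules is

$$R(t)=\sup_{\pi\in\Pi}\sum_{s\le t}\Big(\pi[p_s-\mu]-(p_s-\mu)(y_s)\Big).$$

We assume that $\Pi$ contains the rule that always delivers $\emptyset$. We also assume that, however we price, for every $t$ and every $\delta\in(0,\frac12]$,

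$$\Pr\big[R(t)>c\,t^\gamma\ln(t/\delta)\big]\le\delta, \tag{1}$$

where $c$ and $\gamma\in[\frac12,1)$ are known.

Heidari et al. define regret through realized revenues. For finite $\Pi$ and bounded outside prices, Azuma's inequality shows that the two notions differ by $O(\sqrt{t\ln(|\Pi|/\delta)})$ with probability $1-\delta$. This affects only $c$. Their model is the single-impression market with one type of impression.

We call the seller *proper* if $\pi_t\in\Pi$ in every round. She may randomize, and we need not know $\Pi$. A bandit algorithm whose arms are routing rules is proper, as is a contextual algorithm that samples a policy from its benchmark class. Any seller who satisfies (1) against all feasible rules is also proper.

Our regret is

$$\mathrm{Reg}=T\cdot\mathrm{OPT}-\sum_{t\le T}(v-p_t)(y_t),\qquad \mathrm{OPT}=\sup_{\pi\in\Pi}\pi[\sigma].$$

Against a proper seller, no exchange can beat this benchmark by a linear amount. Our profit and her gain add up to the surplus, and her total gain is at least $-R(T)$. If $\Pi$ consists of all rules in a single-impression market, then $\mathrm{OPT}=\mathbb E\max\{v(x)-\mu(x),0\}$. This is the profit from winning exactly the right impressions, each at the competing price.

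Throughout, $H=\ln(|\mathcal F|T)$.

## 3. Algorithm

We begin by paying our full value $v$. The seller then keeps all the surplus, so low regret forces her to show us what nearly efficient trade looks like. We record the lots that arrive and treat them as a target.

Next we lower prices while holding her close to the target. If a candidate $g\in\mathcal F$ values the arriving lots below the target lots, then $g$ regards the missing inventory as expensive, and we increase its weight. This comparison uses only lots that we have received. We shrink the target by a factor $1-\epsilon$, which pushes prices down when nothing is missing. We also leave the seller a share of the surplus, so that inefficient routing costs her something.

The first stage earns nothing and must be short, which makes its sample too noisy to serve for the whole horizon. We therefore run stages of increasing length, each using the previous one as its target. The main task of the analysis is to show that the seller cannot exploit these changes of target.

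Set

$$B=3cT^\gamma\ln T+22\sqrt{TH},\qquad \epsilon=\sqrt{B/T},\qquad \eta=\sqrt{2H/T}.$$

If $\epsilon>\frac14$ we post $v$ throughout, and our regret is at most $T\le4\sqrt{BT}$. Assume from now on that $\epsilon\le\frac14$.

Stage $k$ ends at time $t_k$. We let $t_0=0$ and $t_1=\lceil\epsilon T\rceil$. For $k\ge2$, we let $t_k=\lceil2\sqrt{Tt_{k-1}}\rceil$ if this is at most $T/2$. Otherwise $t_k=T$, and $k$ is the last stage, denoted $K$. Stage $k$ has length $n_k=t_k-t_{k-1}$, and $M_k[f]$ denotes the average of $f(y_t)$ over its rounds.

**Algorithm 1** Target Matching

```
1: post p_t = v in every round of stage 1;  A_1 ← n_1
2: for k = 2, ..., K do
3:     A_k ← A_1 + ... + A_{k-1};  a_k ← A_k / n_k
4:     w(g) ← 1 for all g in F
5:     for each round t of stage k do
6:         f_t ← the w-weighted average of the functions in F
7:         post p_t = a_k v + (1 − a_k) f_t and receive y_t
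8:         w(g) ← w(g) exp(−η (g(y_t) − (1 − ε) M_{k-1}[g])) for all g
9:     end for
10: end for
```

## 4. Analysis

Our main theorem bounds the regret of Algorithm 1 against every proper seller.

**Theorem 1** *Suppose that $\mu\in\mathcal F$ and that the seller is proper and satisfies (1). With probability at least $1-5/T$, Algorithm 1 has*

$$\mathrm{Reg}=O\big(\sqrt{BT}\,\log^4T\big)=\tilde O\Big(\sqrt c\;T^{\frac{1+\gamma}2}+H^{1/4}T^{3/4}\Big).$$

**Proof** We first record three properties of the schedule. For $2\le k\le K$,

$$n_k\ge t_{k-1},\qquad n_k\le9\sqrt{Tn_{k-1}},\qquad 2^{K-2}\le\log_2T. \tag{2}$$

The first holds because $t_k\ge2t_{k-1}$. The second follows from $t_k\le6\sqrt{Tt_{k-1}}$ and $t_{k-1}\le2n_{k-1}$. For the third, note that $T/t_k\le\sqrt{T/t_{k-1}}$ and $T/t_{K-1}\ge2$. By induction $A_k\le t_{k-1}\le n_k$, so $a_k\le1$.

Define the following, with sums over the rounds of stage $k$:

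$$S_k=\sum_t(p_t-\mu)(y_t),\qquad Q_k=\sum_t(p_t-\mu),\qquad \theta_k[\cdot]=\frac1{n_k}\sum_t\pi_t[\cdot].$$

Thus $S_k$ is the seller's gain in the stage, $Q_k$ is a function of lots, and $\theta_k$ is a linear functional that describes her average behavior. Subscripts $<k$ and $\le k$ denote sums over stages.

Let $\mathcal K$ be the convex hull of the functionals $\pi[\cdot]$ with $\pi\in\Pi$. It contains $0$. Since the seller is proper, it also contains every $\theta_k$.

The Azuma–Hoeffding inequality, (1) with $\delta=T^{-2}$, and a union bound show that, with probability at least $1-5/T$, every stage $k$ satisfies $R(t_k)\le B$ and

$$|M_k[g]-\theta_k[g]|\le\sqrt{H/n_k}\quad\text{for all }g\in\mathcal F\cup\{v\}. \tag{3}$$

We work on this event. The bound (3) extends to convex combinations of these functions. The bound on $R(t_k)$ gives

$$\theta[Q_{\le k}]\le S_{\le k}+B\quad\text{for all }\theta\in\mathcal K. \tag{4}$$

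The rest of the proof has three steps.

*Step 1: what the weights guarantee.* Fix $k\ge2$, and let

$$\mathcal Q_k=\{A_k\sigma+(n_k-A_k)(g-\mu):g\in\operatorname{conv}\mathcal F\}.$$

These are the functions $n_k(p-\mu)$ with $p=a_kv+(1-a_k)g$.

Line 8 runs exponential weights on the linear losses $\ell_t(g)=g(y_t)-(1-\epsilon)M_{k-1}[g]$, which lie in $[-1,1]$ on $\mathcal F$. On any sequence of at most $T$ such losses, its regret is at most $\ln|\mathcal F|/\eta+\eta T/2\le\sqrt{2TH}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence $\sum_t\ell_t(f_t-g)\le\sqrt{2TH}$ for every $g\in\operatorname{conv}\mathcal F$. Multiply by $1-a_k$ and use $p_t-p=(1-a_k)(f_t-g)$. For every $Q\in\mathcal Q_k$ we obtain

$$S_k-M_k[Q]-(1-\epsilon)M_{k-1}[Q_k-Q]\le\sqrt{2TH}. \tag{5}$$

By (3), replacing $M_k$ with $\theta_k$ changes the left side by at most $2\sqrt{TH}$. By (2) and (3), replacing $M_{k-1}$ with $\theta_{k-1}$ changes it by at most $2n_k\sqrt{H/n_{k-1}}\le18\sqrt{TH}$. Write $\tau_k=(1-\epsilon)\theta_{k-1}$, and note that $\tau_k\in\mathcal K$. Then

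$$S_k-\tau_k[Q_k]\le(\theta_k-\tau_k)[Q]+B\quad\text{for all }Q\in\mathcal Q_k. \tag{6}$$

We will use three members of $\mathcal Q_k$.

- The function $A_k\sigma$ arises from $g=\mu$.
- The function $Q_k$ arises from the average $\bar f_k$ of the $f_t$ in stage $k$.
- The function $Q_{<k}$ equals $A_k\sigma+\sum_{2\le j<k}(n_j-A_j)(\bar f_j-\mu)$, because $A_{<k}=A_k$. The coefficients in this sum total $t_{k-1}-A_k\le n_k-A_k$. So $Q_{<k}$ arises from a mixture of the $\bar f_j$ and $\mu$.

Taking $Q=Q_k$ in (6) gives

$$S_k\le\theta_k[Q_k]+B. \tag{7}$$

This also holds for $k=1$ by (3), since $Q_1=n_1\sigma$ and $S_1=M_1[Q_1]$.

*Step 2: an invariant across stages.* Define the *inefficiency* and the seller's *credit* by

$$d_k=\mathrm{OPT}-\theta_k[\sigma]\ge0,\qquad C_k=S_{\le k}-\theta_k[Q_{\le k}].$$

The credit measures how far she is ahead of what she would have earned by behaving as in stage $k$ from the start. She can spend it on departing from the next target. Let $X_k=2B\cdot12^{k-1}$. We claim that

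$$\max\{C_k,\ A_{\le k}\,d_k,\ \epsilon S_{\le k},\ \epsilon A_{\le k}\}\le X_k. \tag{8}$$

For $k=1$, inequality (7) gives $C_1\le B$. Inequalities (4) and (7) give $n_1\mathrm{OPT}\le S_1+B\le n_1\theta_1[\sigma]+2B$, so $A_1d_1\le2B$. Finally, $\epsilon S_1\le\epsilon A_1\le2\epsilon^2T=2B$.

Now let $k\ge2$, assume (8) for $k-1$, and put $X=X_{k-1}\ge B$. At the start of stage $k$, the seller's lead over $\theta_{k-1}$ is $C_{k-1}\le X$. Her lead over $\tau_k$ is

$$S_{<k}-\tau_k[Q_{<k}]=(1-\epsilon)C_{k-1}+\epsilon S_{<k}\le2X. \tag{9}$$

Applying (4) to these two members of $\mathcal K$ gives

$$S_k-\theta_{k-1}[Q_k]\ge-2X,\qquad S_k-\tau_k[Q_k]\ge-3X. \tag{10}$$

The second of these inequalities and (6) imply

$$(\tau_k-\theta_k)[Q]\le4X\quad\text{for all }Q\in\mathcal Q_k. \tag{11}$$

We now bound each quantity in (8), recalling that $A_k=A_{\le k-1}$.

For the credit, use (7), (9), and (11) with $Q=Q_{<k}$:

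$$C_k=\big(S_k-\theta_k[Q_k]\big)+\big(S_{<k}-\tau_k[Q_{<k}]\big)+(\tau_k-\theta_k)[Q_{<k}]\le7X.$$

For the inefficiency, use (11) with $Q=A_k\sigma$:

$$A_kd_k=A_kd_{k-1}+\epsilon A_k\theta_{k-1}[\sigma]+(\tau_k-\theta_k)[A_k\sigma]\le6X.$$

Since $A_{\le k}=2A_k$, we get $A_{\le k}d_k\le12X$ and $\epsilon A_{\le k}\le2X$.

For the seller's gain, use (6) with $Q=A_k\sigma$, together with $\theta_k[\sigma]\le\mathrm{OPT}$:

$$S_k-\tau_k[Q_k]\le A_kd_{k-1}+\epsilon A_k+B\le3X.$$

With the first inequality of (10), this yields

$$\epsilon S_k=\big(S_k-\tau_k[Q_k]\big)-(1-\epsilon)\big(S_k-\theta_{k-1}[Q_k]\big)\le5X.$$

So $\epsilon S_{\le k}\le6X$, and (8) is proved.

*Step 3: adding up.* Our profit is the realized surplus minus the seller's gain. By (3),

$$\mathrm{Reg}=\sum_kn_k\big(\mathrm{OPT}-M_k[\sigma]\big)+S_{\le K}\le\sum_kn_kd_k+2K\sqrt{TH}+S_{\le K}.$$

By (8), $d_k\le X_K/(\epsilon T)$ for every $k$, and $S_{\le K}\le X_K/\epsilon$. Hence $\mathrm{Reg}\le2X_K/\epsilon+KB$. By (2), $X_K\le24B(\log_2T)^4$. The theorem follows because $B\le B/\epsilon=\sqrt{BT}$. ∎

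## 5. Extensions

We describe several settings that the same proof covers.

**Infinite or misspecified classes** Suppose that some $g\in\mathcal F$ is uniformly within a known distance $\zeta$ of $\mu$. Treating $g$ as the true cost changes $R(t)$ by at most $2\zeta t$ and $\mathrm{OPT}$ by at most $\zeta$. The proof uses the seller's guarantee only through $R(t_k)\le B$. So Theorem 1 holds once $2\zeta T$ is added to $B$. In particular, an infinite class can be replaced by a $1/T$-net in the supremum norm. A class contained in a $d$-dimensional linear space then has $H=O(d\log T)$.

**An efficient version for linear costs** Let $\mathcal F=\{\langle w,\phi(\cdot)\rangle:w\in W\}$, where $\|\phi\|_2\le1$ and $W$ is a closed convex subset of the unit ball on which these functions take values in $[0,1]$. The size of $\mathcal F$ enters the proof only in (3) and (5). Projected gradient descent on $w$ gives (5) with right side $O(\sqrt T)$ (Zinkevich, 2003). A martingale in a Hilbert space with $n$ increments of norm at most 2 has norm $O(\sqrt{n\ln(2/\delta)})$ with probability $1-\delta$ (Pinelis, 1994), which gives (3) with $H=O(\log T)$. The regret is therefore $\tilde O(T^{(1+\gamma)/2})$, with one gradient step and one projection per round. The dimension enters the bound only through the seller's constant $c$.

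**Hidden actions** The proof does not use the interpretation of $Y_t$ as inventory. We may take $\pi_t$ to be an agent's hidden action, $Y_t$ the randomness of production, and $y_t$ the observed outcome. For example, $\pi_t$ may be a policy in an episodic decision process with unknown dynamics, and $y_t$ its trajectory. Theorem 1 applies if the agent satisfies (1) against her own action set, can opt out, and has expected cost $\pi[\mu]$ for each action $\pi$, for some $\mu\in\mathcal F$.

## 6. A Cherry-picking Seller

We now drop the assumption that the seller is proper. Consider a single-impression market in which $\Pi$ consists of two rules, "sell everything" and "sell nothing". This is the comparison class of Heidari et al. The seller may use the features of an impression in any way that respects (1). Let $\pi^+$ denote the rule that sells us everything. We assume that $\pi^+[\sigma]\ge0$, so that $\mathrm{OPT}=\mathbb E[v(x)-\mu(x)]$.

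Her past behavior can no longer serve as a target, because she has made no promise about it. We need an estimate of $\pi^+$ itself, and we obtain one by overpaying at the start. Set

$$n=\Big\lceil(3cT^2\ln T)^{\frac1{3-\gamma}}+H^{1/5}T^{4/5}\Big\rceil,\qquad\epsilon=2n/T.$$

If $\epsilon>1$ we post $v$ throughout, and our regret is at most $T<2n$.

**Algorithm 2** Target Matching with a Census

```
1: offer the price 2 for every impression in rounds 1, ..., n (stage 1)
2: run lines 4–9 of Algorithm 1 on all remaining rounds, with k = 2 and a_2 = ε
```

**Theorem 2** *In the setting of this section, suppose that $\mu\in\mathcal F$ and that the seller satisfies (1). With probability at least $1-5/T$, Algorithm 2 has*

$$\mathrm{Reg}\le15n=\tilde O\Big((cT^2)^{\frac1{3-\gamma}}+H^{1/5}T^{4/5}\Big).$$

**Proof** We keep the notation $S_k,Q_k,M_k$, and we let $r(t)=3ct^\gamma\ln T$. With the stated probability, $R(n)\le r(n)$, $R(T)\le r(T)$, and the average of each $g\in\mathcal F\cup\{v\}$ over $x_1,\dots,x_n$ is within $\sqrt{H/n}$ of $\pi^+[g]$.

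Our choice of $n$ makes both $r(n)/n$ and $\sqrt{H/n}$ at most $\epsilon^2/4$. Consequently, both $r(T)$ and $\sqrt{TH}$ are at most $\epsilon^2T/4$.

Let $L$ be the number of impressions we lose in stage 1. Each would have given the seller a gain of at least 1, so

$$S_1\le\pi^+[Q_1]+\sqrt{nH}-L.$$

The bound on $R(n)$ now gives $L\le r(n)+\sqrt{nH}$. Therefore $|M_1[g]-\pi^+[g]|\le\epsilon^2$ for all $g$ in the convex hull of $\mathcal F\cup\{v\}$. The bound on $R(T)$ gives $\pi^+[Q_2]\le S_2+\sqrt{nH}+r(T)$. Together these imply

$$M_1[Q_2]\le S_2+\tfrac52\epsilon^2T,\qquad M_1[\sigma]\ge\mathrm{OPT}-2\epsilon^2.$$

Inequality (5) holds for every seller. Apply it with $Q=\epsilon n_2\sigma$. If $U_2$ is our profit in stage 2, then $M_2[Q]=\epsilon(U_2+S_2)$, and (5) becomes

$$\epsilon U_2\ge(1-\epsilon)\big(S_2-M_1[Q_2]\big)+(1-\epsilon)\epsilon n_2M_1[\sigma]-\sqrt{2TH}. \tag{12}$$

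Substituting the bounds above gives $U_2\ge n_2\mathrm{OPT}-6\epsilon T=n_2\mathrm{OPT}-12n$. Stage 1 contributes at most $3n$ to our regret. ∎

**Visible losses** If we see every $x_t$ after its round, we can omit stage 1 and use $g(x_t)$ in place of $M_1[g]$ in the update. By Azuma's inequality, with probability $1-1/T$, inequality (12) then holds with $\pi^+$ in place of $M_1$, up to an error of $O(\sqrt{TH})$. Since $\pi^+[Q_2]\le S_2+R(T)$, our regret is at most $\epsilon T+O(B/\epsilon)$ with high probability. Choosing $\epsilon=\min\{1,\sqrt{B/T}\}$ gives $O(\sqrt{BT})$, the second row of the table.

## 7. Lower Bounds

We now show that both exponents are optimal. The sellers below are tailored to the market and the horizon. They route before seeing prices, observe only the price that they receive, and satisfy (1) against every pricing strategy.

**Theorem 3** *There is an absolute constant $c$ such that the following holds for every $\gamma\in[\frac12,1)$, all sufficiently large $T$, and every possibly randomized pricing algorithm.*

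*(a) In the market with one type of impression, $v=1$ and $\mu=\frac12$, some proper seller satisfying (1) forces $\mathbb E\,\mathrm{Reg}=\Omega(T^{(1+\gamma)/2})$.*

*(b) In the setting of Section 6, with two types of impression and $|\mathcal F|=2$, some market and some seller satisfying (1) force $\mathbb E\,\mathrm{Reg}=\Omega(T^{2/(3-\gamma)})$.*

The seller in (b) withholds just enough expensive impressions to make the two types look equally common. An exchange that does not overpay cannot tell which type is expensive. The seller accumulates credit in the first half of the horizon, and she spends it on random rejections in the second half.

**Proof** We use the anytime version of EXP3-IX. With two arms and adaptively chosen rewards in $[0,2]$, its regret after $s$ steps is $O(\sqrt s\ln(2/\delta))$ with probability at least $1-\delta$ (Neu, 2015, Theorem 1). By a union bound, its largest regret during the first $t$ steps is $O(\sqrt t\ln(2t/\delta))$ with the same probability. The positive part of its largest regret up to time $T$ therefore has expectation $O(\sqrt T\ln T)$.

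We prove (b) first. Let

$$G=(T^2/60)^{\frac1{3-\gamma}},\qquad\rho=G^{\gamma-1},\qquad q=G/T,\qquad h=\lfloor T/2\rfloor.$$

Then $2G^2/T=\rho T/30$. For large $T$ we have $\rho\le\frac19$ and $G\le h/10$.

*The markets.* The types are $+$ and $-$, and both have value 1. In market $\omega\in\{+,-\}$, type $\omega$ has outside price 1 and probability $(1+\rho)/2$. The other type has outside price 0. Thus $\sigma\ge0$ and $\mathrm{OPT}=(1-\rho)/2\ge\frac14$.

*The seller.* She has three phases, each with a fresh copy of EXP3-IX that chooses between us and the outside option without seeing the current type.

- **Phase I** lasts at most $h$ rounds. She *withholds* each impression of type $\omega$ with probability $2\rho/(1+\rho)$ and sends it outside. Call the other impressions *ordinary*. A round is withheld with probability $\rho$, and an ordinary impression has a uniformly random type. Ordinary impressions are routed by EXP3-IX, which is told that the outside reward is always $\frac12$. Let $V$ be the running sum of $p_t(x_t)-\frac12$ over the impressions we win. If $V$ reaches $G$, she moves to Phase III.

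  Otherwise she performs a test after round $h$. For each type $x$, let $Z_x$ be the total we paid for that type, plus 2 for each ordinary impression of that type that we lost. She moves to Phase II if $Z_\omega\le0.4h$, and to Phase III if not.

- **Phase II** lasts at most until round $T$. She *discards* each impression with probability $q$ and sends it outside. The rest are routed by EXP3-IX with the true rewards. If her gain in this phase reaches $G$, the phase ends.

- **Phase III** covers all remaining rounds. EXP3-IX routes every impression, with the true rewards.

*She satisfies (1).* Fix $t$ and $\delta$, and let $\Lambda=\sqrt t\ln(t/\delta)$. With probability $1-\delta$, at all times up to $t$, each copy of EXP3-IX has regret $O(\Lambda)$, and each of the finitely many sums below is within $O(\Lambda)$ of the sum of its conditional expectations. It suffices to bound her realized regret on this event.

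The impressions routed by EXP3-IX contribute $O(\Lambda)$ against both rules. In Phase I this uses the fact that the outside price of an ordinary impression has mean $\frac12$, whichever arm is chosen. Withheld and discarded impressions contribute nothing against "sell nothing". It remains to bound their contribution against $\pi^+$.

Let $P=\sum_s(p_s(\omega)-1)$, summed over the rounds of Phase I up to $t$. Withheld impressions contribute at most $\rho P+O(\Lambda)$. Prices are nonnegative, so

$$\frac{1-\rho}2P\le\frac{1-\rho}2\sum_s\big(p_s(+)+p_s(-)-1\big)\le\sum_{s\text{ ordinary}}\Big(p_s(x_s)-\frac12\Big)+O(\Lambda)\le V+O(\Lambda).$$

The last step is the regret bound of EXP3-IX. Since $V\le G+2$ and $P\le t$, we obtain

$$\rho P\le\rho\min\{t,3G\}+O(\Lambda)\le3t^\gamma+O(\Lambda).$$

This suffices if Phase II has not been entered by time $t$.

If it has, the test gives

$$\frac{1-\rho}2\sum_{s\le h}p_s(\omega)\le Z_\omega+O(\Lambda)\le0.4h+O(\Lambda).$$

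Hence $P\le-h/10+O(\Lambda)$, and the withheld impressions contribute at most $-\rho T/30+O(\Lambda)$.

The discarded impressions contribute at most

$$\frac q{1-q}\sum_{s}(p_s-\mu)(x_s)+O(\Lambda),$$

where the sum is over the undiscarded rounds of Phase II up to $t$. By the regret bound of EXP3-IX, this sum exceeds her gain in the phase by at most $O(\Lambda)$. That gain is at most $G+2$. So the discarded impressions contribute at most $2G^2/T+O(\Lambda)$, and the term $2G^2/T$ cancels against $-\rho T/30$. In all cases her regret is at most $3t^\gamma+O(\Lambda)$, which proves (1).

*Our regret is large.* We have

$$\mathbb E\,\mathrm{Reg}=\mathbb E\sum_{t:\,y_t=\emptyset}\sigma(x_t)+\mathbb E[\text{seller's total gain}].$$

Her expected gain in Phase I equals the expected final value of $V$. That value, and her gain in each later phase, is at least minus the regret of the corresponding copy of EXP3-IX. Consider three events.

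- $E_1$: $V$ reaches $G$. Her expected gain in Phase I is at least $G\Pr[E_1]-O(\sqrt T\ln T)$.
- $E_2$: we lose more than $h/10$ ordinary impressions in Phase I. The expected surplus of the lost ordinary impressions is half their expected number, which is at least $(h/20)\Pr[E_2]$.
- $E_3$: Phase II is entered. Then either her gain in that phase reaches $G$, or the phase lasts at least $T/2$ rounds. The expected discarded surplus is $q\cdot\mathrm{OPT}$ times the expected length of the phase. So Phase II contributes at least $(G/8)\Pr[E_3]-O(\sqrt T\ln T)$.

These bounds concern separate terms of the decomposition. Therefore

$$\mathbb E\,\mathrm{Reg}\ge\frac G8\Pr[E_1\cup E_2\cup E_3]-O(\sqrt T\ln T).$$

Couple Phase I in the two markets by using the same withheld rounds, the same ordinary types, and the same coins for us and for EXP3-IX. Neither we nor EXP3-IX see a withheld impression. So $E_1$, $E_2$, $Z_+$ and $Z_-$ are the same in both markets. If neither $E_1$ nor $E_2$ occurs, then

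$$Z_++Z_-\le h/2+G+2h/10\le0.8h,$$

and the test succeeds in at least one market. Hence $\Pr[E_1\cup E_2\cup E_3]\ge\frac12$ in one of the two markets. This proves (b).

For (a), take $G=T^{(1+\gamma)/2}$ and $q=G/T$. Replace Phase I by plain EXP3-IX for $h$ rounds, and always enter Phase II afterwards. With one type there are only two routing rules, so this seller is proper. Discarding occurs only at times $t>T/2$. As above, it adds at most $2G^2/T+O(\Lambda)\le4t^\gamma+O(\Lambda)$ to her regret, so (1) holds. The bound for $E_3$ gives $\mathbb E\,\mathrm{Reg}\ge G/8-O(\sqrt T\ln T)$. ∎

For $\gamma>\frac12$ and $\delta\le\frac12$, the realized regret of these sellers is $O(t^\gamma\ln(1/\delta))$, with a constant depending on $\gamma$. This is the form of guarantee assumed by Heidari et al. Part (a) therefore shows that their bound is optimal up to logarithmic factors, even when $\mu$ is known.

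## 8. Future Directions

We determined the optimal dependence on $T$, up to logarithmic factors, for an exchange that sees only what it buys. We have not shown that the dependence on $|\mathcal F|$ is optimal. For sellers who are not proper, we treated only the two constant rules, and the optimal rate for a general comparison class remains open. Our algorithms also rely on a fixed inventory distribution. When traffic changes over time, the exchange must distinguish inventory that has disappeared from inventory that is being withheld, and we do not know when this is possible.
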